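# Projective Centering Without a Barrier: A Cone with Well-Rounded Sections on Which Every Barrier Has Badly Placed Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

Freund showed that a projective transformation makes any interior point of a polyhedral system the center of a contained and a containing ellipsoid, and that the resulting search direction is the Newton direction of a barrier. We show that for general convex cones projective centering can be far better than centering by any barrier. For every $n\ge3$ and $\delta\in(0,1)$ we construct a cone in $R^n$ in which every interior point can be projectively centered with ratio $\vartheta=O(\delta^{-1}\ln^{13/2}n)$. Yet for every function on the interior of this cone that tends to $+\infty$ at the origin, convex or not, there is a bounded hyperplane section on which any minimizer has asymmetry greater than $(1-\delta)(n-1)-1$. This is nearly the worst possible, since every cone has a barrier that guarantees $n-1$.

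We also show that centering alone suffices for computation. Given a centering and separation oracle of ratio $\vartheta$ and an interior starting point, our algorithm rounds any bounded section within a factor $4\vartheta$. It minimizes a linear function over the section with $O(\vartheta)$ projections and $O(\vartheta^2)$ oracle calls per halving of the error bound.

**Keywords:** analytic center, projective transformation, barrier function, ellipsoid, Newton method, conic program.

## I. Introduction

Let $C\subset R^n$ be a closed, convex, pointed cone with nonempty interior. By a *section* of $C$ we mean a set

$$\mathcal X=\{x\in C\mid Mx=g\}$$

that is bounded, meets $\operatorname{int}C$, and has more than one point. Interior point methods fix a function $F$ on $\operatorname{int}C$ and take as the center of $\mathcal X$ a solution of

$$\text{minimize } F(x)\quad\text{subject to}\quad Mx=g,\quad x\in\operatorname{int}C. \tag{1.1}$$

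We call any such solution an *$F$-center*. For the orthant and $F(x)=-\sum w_i\ln x_i$, with positive weights summing to one, this is the $w$-center studied by Freund [6]. Equal weights give the analytic center of Sonnevend [17].

A center is useful when it lies well inside $\mathcal X$. The *asymmetry* $\operatorname{asym}(x,\mathcal X)$ is the least $A>0$ such that $x-(z-x)/A\in\mathcal X$ for all $z\in\mathcal X$; see [2]. Equivalently, it is the least $A$ such that

$$(1+A)x-z\in C\quad\text{for all } z\in\mathcal X. \tag{1.2}$$

If $\mathcal X$ lies between two homothetic ellipsoids centered at $x$, their scale factor is at least $\operatorname{asym}(x,\mathcal X)$.

Following Karmarkar [11], Freund [6] makes an arbitrary interior point the $w$-center by a projective transformation. This gives ellipsoids with scale factor $1/\bar w-1$, where $\bar w=\min_i w_i$. He then proves that the search direction obtained in this way is a multiple of the Newton direction of $F$, extending work of Bayer and Lagarias [1]; see also Gill et al. [7]. Hildebrand [9] obtains the corresponding inner and outer approximations from any logarithmically homogeneous self-concordant barrier in the sense of [13]. The quadratic cones used by Renegar and Sondjaja [15] also come from a barrier.

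These results suggest that projective centering is a barrier method written in other coordinates. But centering is a geometric notion that makes sense with no barrier at all, and Section II defines a *centering rule of ratio $\vartheta$* in this way. Two questions follow. Is such a rule enough to find good centers and to optimize? Can a good rule always be replaced by a comparably good barrier? The answers are yes and no.

**Theorem 1.1.** *For every $n\ge3$ and $\delta\in(0,1)$ there is an explicit cone $C\subset R^n$ with the following properties.*

*(i) $C$ has an explicit centering rule of ratio $\vartheta=O(\delta^{-1}\ln^{13/2}n)$.*

*(ii) Every section of $C$ lies between two concentric homothetic ellipsoids with scale factor $4\vartheta$. The algorithm of Section II finds them from any starting point of the section in $\operatorname{int}C$.*

*(iii) Let $F:\operatorname{int}C\to R$ be any function with $F(x)\to+\infty$ as $x\to0$. Then there is a hyperplane section $\mathcal X$ on which every $F$-center $x$ satisfies*
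$$\operatorname{asym}(x,\mathcal X)>(1-\delta)(n-1)-1 .$$

Part (iii) assumes neither convexity nor continuity. It does assume, as in (1.1), that one function serves all sections. Taking $\delta=1/\ln n$ gives a cone whose sections are all ellipsoids up to a polylogarithmic factor, but on which every barrier does asymptotically as badly as on the orthant.

The closest earlier result we know is that of Bubeck, Cohen, Lee and Li [3]. For fixed $p\in(1,\infty)$, $p\neq2$, they solve $\ell_p$ regression with about $n^{|1/2-1/p|}$ linear systems. They also show that every symmetric self-concordant barrier for the $\ell_p$ ball has parameter nearly $n$, with a weaker bound in the absence of symmetry. That gap is polynomial and concerns self-concordance. The gap here is between polylogarithmic and linear, and it concerns the definition of a center by minimization.

Section II defines centering rules and presents the algorithm, which Section III analyzes. Section IV constructs the cone. Section V proves part (iii) and relates it to Newton's method. Section VI proves part (i), and Section VII discusses limitations. All constants in $O(\cdot)$ are absolute.

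## II. Centering Rules and an Algorithm That Uses No Barrier

Let $C^*$ be the dual cone. For positive definite $Q$, write $\|h\|_Q=(h^TQh)^{1/2}$ and $E(Q)=\{h\mid\|h\|_Q\le1\}$. A triple $(x,y,Q)$ is *valid* if

$$x+E(Q)\subset C\qquad\text{and}\qquad y+E(Q^{-1})\subset C^* .$$

The second condition is equivalent to

$$\|z\|_Q\le y^Tz\quad\text{for all } z\in C. \tag{2.1}$$

The *ratio* of the triple is $x^Ty$. It is at least $\|x\|_Q\ge1$, because $C$ is pointed. Validity is preserved when an element of $C$ is added to $x$, or an element of $C^*$ to $y$.

A *centering rule of ratio $\vartheta$* is an oracle with input $z\in R^n$ that acts as follows.

- If $z\in\operatorname{int}C$, it returns $(y,Q)$ such that $(z,y,Q)$ is valid and $z^Ty\le\vartheta$.
- Otherwise it returns a nonzero $a\in C^*$ with $a^Tz\le0$.

The answers at different points need not be related in any way.

**Remark 2.1. Projective meaning.** Let $(x,y,Q)$ be valid with ratio $\vartheta$, and let $x\in\mathcal X$. The projective map $z\mapsto\vartheta z/(y^Tz)$ fixes $x$. It carries $\mathcal X$ onto $\mathcal Z=\{z\in C\cap V\mid y^Tz=\vartheta\}$, where $V$ is the linear span of $\mathcal X$. With $E=E(Q)\cap V\cap y^\perp$, validity gives $x+E\subset\mathcal Z\subset x+2\vartheta E$. The transformation of [6] corresponds to the orthant with $y_i=w_i/(\bar wx_i)$ and $Q=\operatorname{diag}(w_i/(\bar wx_i^2))$. Its ratio is $1/\bar w$.

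The algorithm rests on the fact that valid triples can be averaged. This is a form, for ellipsoids, of Firey's comparison of harmonic and arithmetic means of convex bodies [4].

**Lemma 2.1. (Averaging)** *Let $(x_0,y_0,Q_0)$ and $(x_1,y_1,Q_1)$ be valid, and let $\alpha\in[0,1]$. One simultaneous diagonalization yields $Q$ such that $((1-\alpha)x_0+\alpha x_1,\ (1-\alpha)y_0+\alpha y_1,\ Q)$ is valid.*

**Proof:** Choose primal coordinates, and the corresponding dual coordinates, in which $Q_0=I$ and $Q_1=S^{-2}$ with $S$ positive and diagonal. Let $B$ be the unit ball and $S_\alpha=(1-\alpha)I+\alpha S$. Then $(1-\alpha)B+\alpha SB\supset S_\alpha B$. By convexity of $t\mapsto1/t$,

$$(1-\alpha)B+\alpha S^{-1}B\supset((1-\alpha)I+\alpha S^{-1})B\supset S_\alpha^{-1}B .$$

Take $Q=S_\alpha^{-2}$. ■

Fix a section $\mathcal X$ and a rule of ratio $\vartheta$, and let $L$ be the null space of $M$. A valid triple $(x,s,Q)$ is *central for $c$* if

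$$Mx=g,\qquad s-c\in L^\perp,\qquad x^Ts\le2\vartheta .$$

The following procedure takes $(u,v,Q_0)$ such that

$$Mu=g,\qquad (u,2v,Q_0)\text{ is valid},\qquad u^Tv\le4\vartheta, \tag{2.2}$$

and returns a triple that is central for $v$.

**Procedure Recenter$(u,v,Q_0)$**

**Step 0.** Change coordinates so that $Q_0=I$, and let $P$ be the orthogonal projection onto $L$. Set
$$\sigma=1/32,\qquad T=\lceil12\vartheta/\sigma^2\rceil,\qquad u'=(1-2\sigma)u,\qquad v'=(1-2\sigma)v,$$
$$p=u'-v',\qquad (x,y,Q)=((1-\sigma)u,\ 2v,\ I).$$

**Step 1 (Test).** Set $\Phi=\frac12\|x-y-p\|^2+x^Ty$. If $\Phi\le5\vartheta/4$, go to Step 3.

**Step 2 (Centering).** Set $z=p+y$ and apply the rule at $z+\sigma u$.

- If it returns $a$, set $y\leftarrow y+\sigma a/\|a\|$.
- If it returns $(\tilde y,\tilde Q)$, set $\gamma=\Phi-z^T\tilde y$ and $\alpha=\min\{1,\gamma/\|\tilde y-y\|^2\}$. Set $(x,y)\leftarrow(1-\alpha)(x,y)+\alpha(z,\tilde y)$, and update $Q$ from $Q$ and $\tilde Q$ by Lemma 2.1.

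Go to Step 1.

**Step 3 (Projection).** Record the triple $(x+\sigma u,y,Q)$. Set
$$r=(I-P)(x-u')-P(y-v'),\qquad p\leftarrow p-r.$$
If fewer than $T$ triples have been recorded, go to Step 1.

**Step 4 (Averaging).** By repeated use of Lemma 2.1, form the equally weighted average $(\bar x+\sigma u,\bar y,\bar Q)$ of the recorded triples. Let $\bar r$ be the average of the vectors $r$. Return
$$(\bar x+2\sigma u-(I-P)\bar r,\quad \bar y+2\sigma v+P\bar r,\quad \bar Q).$$

The main algorithm takes $x^0\in\mathcal X\cap\operatorname{int}C$, an objective $c$, and a tolerance $\varepsilon\in(0,1)$. Each call of Recenter replaces the current triple $(x,s,Q)$. "Shortest" refers to the norm $\|\cdot\|_{Q^{-1}}$.

**Algorithm for Rounding and Minimization**

**Step A.** Apply the rule at $x^0$ to obtain $(x,s,Q)=(x^0,y^0,Q^0)$.

**Step B.** Let $h$ be the shortest vector in $s+L^\perp$. If $\|h\|_{Q^{-1}}>1/2$, call Recenter$(x,s/2,Q)$ and repeat Step B.

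**Step C.** Call Recenter$(x,s-h,Q)$. Report $\hat x=x$ and $\hat E=E(Q)\cap L$.

**Step D.** Let $h$ be the shortest vector in $c+L^\perp$. If $h=0$, report $x$ and stop. Otherwise call Recenter$(x,\ s+h/(2\|h\|_{Q^{-1}}),\ Q)$.

**Step E.** Call Recenter$(x,2s,Q)$ a total of $\lceil\log_2(2\vartheta/\varepsilon)\rceil$ times. Report $x$.

**Remark 2.2. Sources of the steps.** Step 3 is Spingarn's partial inverse step [18], and the test in Step 1 resembles the error criterion of Solodov and Svaiter [16]. Step 2 is a Frank–Wolfe step [5]. Taking many oracle steps per projection is in the spirit of Lan's sliding [12]. Those methods assume a convex function or a monotone operator, which a centering rule need not supply.

## III. Analysis of the Algorithm

This section proves two statements, valid for any cone with a centering rule of ratio $\vartheta$. Arithmetic and diagonalizations are taken to be exact. Write $\operatorname{range}(c)=\max_{\mathcal X}c^Tz-\min_{\mathcal X}c^Tz$.

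**Theorem 3.1.** *Let $A=\operatorname{asym}(x^0,\mathcal X)$. The output of the algorithm satisfies*
$$\hat x+\hat E\subset\mathcal X\subset\hat x+4\vartheta\hat E,\qquad x\in\mathcal X,\qquad c^Tx-\min_{z\in\mathcal X}c^Tz\le\varepsilon\operatorname{range}(c).$$
*With $K=\ln(2\vartheta A/\varepsilon)$, the algorithm uses $O(\vartheta K)$ projections onto $L$, and $O(\vartheta^2K)$ calls of the rule and of Lemma 2.1.*

**Lemma 3.1. (Recentering)** *Under (2.2), Recenter returns a triple that is central for $v$. It executes Step 3 $O(\vartheta)$ times and Step 2 $O(\vartheta^2)$ times.*

We first deduce the theorem from the lemma.

**Proof of Theorem 3.1:** Let $(x,s,Q)$ be central for some vector. Then $(x,v,Q)$ satisfies (2.2) for $v=s/2$ and for $v=2s$. It also does so for $v=s+h$ with $\|h\|_{Q^{-1}}\le1/2$. Indeed $2v-s=s+2h\in C^*$, and $x^Th\le\|x\|_Q/2\le\vartheta$ by (2.1). Thus every call is legitimate.

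For any vector $b$, the shortest vector in $b+L^\perp$ has length $\max\{b^Th\mid h\in E(Q)\cap L\}$. Since $x+(E(Q)\cap L)\subset\mathcal X$, this length is at most $\operatorname{range}(b)/2$.

By (1.2), $0\le(y^0)^Tz\le(1+A)\vartheta$ on $\mathcal X$. After $k$ calls in Step B the triple is central for $2^{-k}y^0$. Hence Step B makes at most $\lceil\log_2((1+A)\vartheta)\rceil$ calls.

After Step C we have $s\in L^\perp$. Every $z\in\mathcal X$ then satisfies $\|z\|_Q\le s^Tz=s^T\hat x\le2\vartheta$. So $\|z-\hat x\|_Q\le4\vartheta$, which gives the ellipsoids.

If $h=0$ in Step D, the objective is constant on $\mathcal X$. Otherwise Step D produces a triple central for $tc$, where $0<1/t\le\operatorname{range}(c)$. After $k$ calls in Step E, every $z\in\mathcal X$ satisfies
$$2^kt\,c^T(x-z)=s^T(x-z)\le s^Tx\le2\vartheta .$$
This gives the accuracy. The counts follow from Lemma 3.1. ■

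Lemma 3.1 follows from the next three propositions. In the coordinates of Step 0, (2.2) gives

$$\|a\|\le u^Ta\ \text{ for } a\in C^*,\qquad\|v\|\le4\vartheta,\qquad\|u\|\le8\vartheta. \tag{3.1}$$

In Step 2 we have $(z+\sigma u)^T\tilde y\le\vartheta$, so

$$\gamma\ge\vartheta/4+\sigma\|\tilde y\|. \tag{3.2}$$

In particular $\alpha\in(0,1]$, and the triple $(x+\sigma u,y,Q)$ is valid throughout. Let $x_j,y_j,r_j$ be the vectors at the $j$th execution of Step 3. Let $e_j$ be the value of $x-y-p$ just before it, and let $p_0=u'-v'$.

**Proposition 3.1.** *After $t$ executions of Step 3,*

$$\tfrac12\|p-p_0\|^2+\tfrac12\sum_{j\le t}\|r_j-e_j\|^2+\sum_{j\le t}(v'^Tx_j+u'^Ty_j)\le t\left(\tfrac54\vartheta+u'^Tv'\right), \tag{3.3}$$

$$\tfrac12\|p-p_0\|^2+\tfrac12\sum_{j\le t}\|r_j-e_j\|^2+\sum_{j\le t}u'^Ty_j\le6\vartheta t. \tag{3.4}$$

**Proof:** Consider one execution, with $\xi=x-u'$, $\zeta=y-v'$ and $e=x-y-p$. Then $p-p_0=\xi-\zeta-e$. Splitting $\xi$ and $\zeta$ along $L$ and $L^\perp$ gives $r^T(\xi-\zeta)=\|r\|^2-\xi^T\zeta$. Therefore

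$$\tfrac12\|p-r-p_0\|^2-\tfrac12\|p-p_0\|^2=\xi^T\zeta+\tfrac12\|e\|^2-\tfrac12\|r-e\|^2 .$$

Also $\xi^T\zeta+\frac12\|e\|^2=\Phi-v'^Tx-u'^Ty+u'^Tv'$, and $\Phi\le5\vartheta/4$. Summing gives (3.3).

Since $x_j+\sigma u\in C$, we have $v'^Tx_j\ge-4\sigma\vartheta$. Together with $u'^Tv'\le4\vartheta$, this gives (3.4). ■

All terms on the left of (3.4) are nonnegative.

**Proposition 3.2.** *Step 2 is executed $O(\vartheta^2)$ times.*

**Proof:** Expanding the squares shows that

$$\Phi=\tfrac12\|x-p\|^2+\tfrac12\|y+p\|^2-\tfrac12\|p\|^2. \tag{3.5}$$

Suppose the rule returns $a$. Then $a^Tz\le-\sigma a^Tu\le-\sigma\|a\|$, so $\Phi$ decreases by at least $\sigma^2/2$.

Suppose it returns $(\tilde y,\tilde Q)$. Apply convexity to the first term of (3.5), expand the second, and use $z-y=p$. The new value of $\Phi$ is at most
$$(1-\alpha)\Phi+\alpha z^T\tilde y+\tfrac12\alpha^2\|\tilde y-y\|^2.$$
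Hence $\Phi$ decreases by at least

$$\tfrac12\min\{\gamma,\ \gamma^2/\|\tilde y-y\|^2\}. \tag{3.6}$$

The $j$th execution of Step 3 replaces $e_j$ by $e_j+r_j$. It therefore increases $\Phi$ by at most $\frac12\|e_j+r_j\|^2\le4\|e_j\|^2+\|r_j-e_j\|^2$. Since $(x_j+\sigma u)^Ty_j\ge0$, we have $\|e_j\|^2\le\frac52\vartheta+2\sigma u^Ty_j$. By (3.4), these increases total $O(\vartheta T)=O(\vartheta^2)$.

Initially $\Phi=O(\vartheta^2)$ by (3.1), so $\Phi$ is always at most $O(\vartheta^2)$. By (3.1) and (3.4), $\|p\|=O(\vartheta)$ throughout. Now (3.5) shows that $\|y\|=O(\vartheta)$ and $\Phi\ge-O(\vartheta^2)$ throughout.

By (3.2) and $\|y\|=O(\vartheta)$, the quantity (3.6) is at least a positive absolute constant. The total decrease available is $O(\vartheta^2)$, which proves the claim. ■

**Proposition 3.3.** *The triple $(x^+,s^+,\bar Q)$ returned in Step 4 is central for $v$.*

**Proof:** We have $\bar r=(p_0-p)/T$, so (3.4) gives $\|\bar r\|\le\sqrt{12\vartheta/T}\le\sigma$. Hence $\sigma u-(I-P)\bar r\in C$ and $2\sigma v+P\bar r\in C^*$, and the triple is valid.

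Next, $x^+-u=P(\bar x-u')\in L$ and $s^+-v=(I-P)(\bar y-v')\in L^\perp$. By orthogonality and (3.1),

$$(x^+)^Ts^+=v^Tx^++u^Ts^+-u^Tv\le v^T\bar x+u^T\bar y-(1-4\sigma)u^Tv+12\sigma\vartheta .$$

Dividing (3.3) by $(1-2\sigma)T$ gives $v^T\bar x+u^T\bar y\le\frac43\vartheta+(1-2\sigma)u^Tv$. Thus $(x^+)^Ts^+\le(\frac43+\frac14+\frac38)\vartheta<2\vartheta$. ■

## IV. A Cone of Nearly Decreasing Sequences

Let $N=n-1$, and index the coordinates by $0,\dots,N$. Form a binary tree of intervals with root $[0,N]$. A node $[a,b]$ with $b-a\ge2$ has children $[a,m]$ and $[m,b]$, where $m=\lfloor(a+b)/2\rfloor$. The root has depth $0$, and all depths are at most $D=\lceil\log_2N\rceil$.

Nodes of equal depth have disjoint interiors. Every interval $[j,k]\subset[0,N]$ with integer endpoints $j<k$ is tiled by at most $2D$ nodes, because at most two of the maximal nodes inside it have any given depth. This is the classical Rademacher–Menshov decomposition.

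Set

$$\theta=\frac1{48D^2},\qquad\eta=\frac{\theta^2}{D+1},\qquad W=\left\lceil3(6N)^{1/\delta}\right\rceil,\qquad\tau=\frac1{NW}.$$

Let $\varphi(t)=t^2$ for $t\ge0$ and $\varphi(t)=\eta t^2$ for $t\le0$. For a node $I=[a,b]$, write $a(I)=a$ and $\Delta_Ix=x_b-x_a$. With sums over all nodes $J\subset I$, including $I$, define

$$|x|_I=\Big(\sum_J(\Delta_Jx)^2\Big)^{1/2},\qquad G_I(x)=\Big(\sum_J\varphi(\Delta_Jx)\Big)^{1/2},\qquad\theta_I=\theta\Big(1+\frac{\operatorname{depth}(I)}D\Big).$$

The function $G_I$ is convex and positively homogeneous. Also $\sqrt\eta\,|x|_I\le G_I(x)\le|x|_I$ and $\theta\le\theta_I\le2\theta$. The cone of Theorem 1.1 is

$$C=\{x\in R^n\mid G_I(x)\le\theta_Ix_{a(I)}\ \text{ for every node } I,\quad x_N\ge\tau x_0\}. \tag{4.1}$$

**Lemma 4.1.** *Let $\kappa=1/(12D)$.*

*(i) If $x_0\ge x_1\ge\dots\ge x_N\ge\tau x_0\ge0$, then $x\in C$.*

*(ii) If $x\in C$, then $x\ge0$, and $x_k\le e^\kappa x_j\le2x_j$ whenever $j\le k$.*

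*(iii) $C$ is a closed, convex, pointed cone. Its interior is nonempty and consists of the points that satisfy all inequalities in (4.1) strictly.*

**Proof:** (i) At each depth, the numbers $-\Delta_Jx$ with $J\subset I$ are nonnegative and sum to at most $x_{a(I)}$. Hence $G_I(x)^2\le\eta(D+1)x_{a(I)}^2=\theta^2x_{a(I)}^2$.

(ii) Every $k<N$ is the left endpoint of a node, so $x_k\ge0$. Then $x_N\ge\tau x_0\ge0$. For a node $I=[a,b]$, we have $x_b-x_a\le G_I(x)\le2\theta x_a$. Tiling $[j,k]$ gives $x_k\le(1+2\theta)^{2D}x_j\le e^\kappa x_j$.

(iii) The constraints are convex and positively homogeneous, and $(1,\dots,1)$ satisfies them strictly. Pointedness follows from (ii). ■

## V. Barrier Centers and Newton's Method

We now prove part (iii) of Theorem 1.1. If the next section passes through the current center, the minimum of $F$ cannot increase. We show that if all centers were well placed, a cycle of such moves would lead to the origin. This is a cycle argument of the kind used in the theory of revealed preference [10].

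**Proof of Theorem 1.1(iii):** Let $\nu=(1-\delta)N$. Suppose that every hyperplane section $\mathcal X$ has an $F$-center $x$ with $1+\operatorname{asym}(x,\mathcal X)\le\nu$. Fix one for each section, and call it the chosen center.

For integers $1\le k\le N$ and $0\le i\le W$, and for $b>0$, define

$$\lambda_{k,i}(z)=z_0+iz_k+W\sum_{j>k}z_j,\qquad\mathcal X(k,i,b)=\{z\in C\mid\lambda_{k,i}(z)=b\}.$$

By Lemma 4.1 this is a section, and its points satisfy $0\le z_j\le2b$. Note that $\lambda_{k,0}=\lambda_{k+1,W}$ for $k<N$.

Let $i\ge1$, and let $x$ be the chosen center of $\mathcal X(k,i,b)$. The vector with entries $1$ in positions $0,\dots,k$ and $\tau$ elsewhere belongs to $C$. The value of $\lambda_{k,i}$ on it is at most $1+i+NW\tau=i+2$. So the section contains a point $z$ with $z_k\ge b/(i+2)$. By (1.2), $\nu x-z\in C$, and hence

$$x_k\ge\frac b{\nu(i+2)} .$$

It follows that $x\in\mathcal X(k,i-1,b')$, where

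$$0<b'=b-x_k\le b\exp\Big(-\frac1{\nu(i+2)}\Big).$$

The chosen center of this new section has $F$-value at most $F(x)$.

Start from $\mathcal X(1,W,b)$ and make this move for $i=W,\dots,1$, first with $k=1$, then with $k=2$, and so on up to $k=N$. Let $U=(W+3)/3$, so that $\sum_{i=1}^W1/(i+2)\ge\ln U$. We arrive at a section $\mathcal X(N,0,b'')$ with

$$b''\le bU^{-N/\nu}\le bU^{-1-\delta}.$$

Its chosen center $x$ has $x_0=b''$. Since $1+2NW<6NU$ and $U^\delta\ge6N$, Lemma 4.1(ii) gives

$$\lambda_{1,W}(x)\le(1+2NW)b''\le\rho b,\qquad\text{where }\ \rho=\frac{1+2NW}{6NU}<1 .$$

Thus $x$ lies in a section $\mathcal X(1,W,b^+)$ with $b^+\le\rho b$, and the cycle can be repeated from there. We obtain chosen centers that tend to $0$ and along which $F$ never increases. This contradicts the hypothesis on $F$. ■

The rule used in [6] has $y$ proportional to the gradient of a barrier, which is what ties its direction to Newton's method. On our cone, no good rule has this form.

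**Corollary 5.1.** *Let $C$ be the cone (4.1). Let $F$ be differentiable on $\operatorname{int}C$ and tend to $+\infty$ at every boundary point. If a centering rule of ratio $\vartheta$ returns a multiple of $\nabla F(x)$ as its vector $y$ at every interior point $x$, then $\vartheta>(1-\delta)(n-1)$.*

**Proof:** Every section $\mathcal X$ has an $F$-center $x$. At that point $y\in L^\perp$, so $\|z\|_Q\le y^Tz=y^Tx\le\vartheta$ for all $z\in\mathcal X$. Hence $x-z/\vartheta\in C$, and $1+\operatorname{asym}(x,\mathcal X)\le\vartheta$ by (1.2). Apply Theorem 1.1(iii). ■

**Remark 5.1. Self-concordant barriers.** If $F$ is a $\nu$-logarithmically homogeneous self-concordant barrier, then $(x,-\nabla F(x),\nabla^2F(x))$ is valid with ratio $\nu$ [13]. So every such barrier for (4.1) has $\nu>(1-\delta)(n-1)$.

**Remark 5.2. Sharpness.** For any cone, consider the universal barrier $F(x)=\ln\int_{C^*}e^{-s^Tx}\,ds$; see [8]. The vector $y=-\nabla F(x)$ is $n$ times the centroid of the $(n-1)$-dimensional body $\{s\in C^*\mid s^Tx=1\}$. By the Minkowski–Radon theorem, that centroid has asymmetry at most $n-1$. So $y-s\in C^*$ for every $s$ in the body, which means that $(y^Tz)x-z\in C$ for all $z\in C$. At the $F$-center of a section, $y^Tz=n$ on the section, so the asymmetry is at most $n-1$. Thus Theorem 1.1(iii) is asymptotically exact when $\delta\to0$ and $n\to\infty$.

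## VI. A Centering Rule of Polylogarithmic Ratio

It remains to prove Theorem 1.1(i), since part (ii) then follows from Theorem 3.1. The cone (4.1) has $2N$ constraints. The idea is that at any one point only a few of them need separate attention.

Fix $x\in\operatorname{int}C$, so that $x>0$. Let $q$ be the square root of a positive semidefinite quadratic form, and let $\lambda$ be a linear form. We say that $(q,\lambda)$ *covers* a set of constraints of (4.1) *at cost* $\lambda(x)$ if

- $x+h$ satisfies those constraints whenever $q(h)\le1$, and
- $q(z)\le\lambda(z)$ for all $z\in C$.

Call a node $[a,b]$ *flat* if $x_b\ge e^{-2\kappa}x_a$, and *steep* otherwise. We need three lemmas.

**Lemma 6.1. (Few steep nodes)** *At most $(D+1)(1+12D\ln(1/\tau))$ nodes are steep.*

**Proof:** Suppose $m$ nodes of one depth are steep. Across each of them, $x$ is multiplied by at most $e^{-2\kappa}$. They leave at most $m+1$ gaps in $[0,N]$. Across each gap, $x$ is multiplied by at most $e^\kappa$, by Lemma 4.1(ii). Hence $\tau\le x_N/x_0\le e^{-\kappa(m-1)}$, so $m\le1+12D\ln(1/\tau)$. ■

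**Lemma 6.2. (One constraint)** *The constraint of any node $I$ can be covered at cost $2/\sqrt\eta$.*

**Proof:** Let $a=a(I)$, and define

$$r(z)=\frac{z_a}{x_a},\qquad d(z)=\frac{(\Delta_Jz)_{J\subset I}}{\theta_Ix_a},\qquad f(d)=\sum_J\varphi(d_J).$$

The constraint reads $r\ge0$ and $f(d)\le r^2$. Let $\bar d=d(x)$ and $\mu=1-f(\bar d)>0$. Define the linear maps

$$k(z)=d(z)-r(z)\bar d,\qquad\ell(z)=r(z)-\nabla f(\bar d)^Tk(z)/\mu .$$

At $z=x$ we have $(r,\ell,k)=(1,1,0)$. The function $f$ is positively homogeneous of degree two, and the slopes of $\varphi'$ lie between $2\eta$ and $2$. Expanding $f$ about $r\bar d$ therefore gives, for $r\ge0$,

$$\mu r\ell-\|k\|^2\le r^2-f(d)\le\mu r\ell-\eta\|k\|^2. \tag{6.1}$$

Set

$$q^2=r^2+\ell^2+2\|k\|^2/\mu,\qquad\lambda=(r+\ell)/\sqrt\eta .$$

Suppose $q(h)\le1$, and let $r,\ell,k$ denote the values at $h$. Then $1+r\ge0$, and

$$2(1+r)(1+\ell)=(1+r+\ell)^2+1-r^2-\ell^2\ge2\|k\|^2/\mu .$$

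By the left inequality in (6.1), $x+h$ satisfies the constraint.

Now let $z\in C$, and let $r,\ell,k$ denote the values at $z$. If $r=0$, then $d(z)=0$ and $q(z)=\lambda(z)=0$. If $r>0$, the right inequality in (6.1) gives $\ell\ge0$ and $\|k\|^2/\mu\le r\ell/\eta$. Since $\eta\le1$, we get $q(z)^2\le(r+\ell)^2/\eta$. Finally, $\lambda(x)=2/\sqrt\eta$. ■

**Lemma 6.3. (A whole subtree)** *If $I$ is flat, the constraints of all proper descendants of $I$ can be covered together at cost $(6D/\theta)\sqrt{4D+5}$.*

**Proof:** Let $I=[a,b]$, and let $J$ be a proper descendant. By Lemma 4.1(ii) and flatness,

$$x_{a(J)}\ge e^{-\kappa}x_b\ge e^{-3\kappa}x_a\ge\Big(1-\frac1{4D}\Big)x_a .$$

Also $G_J(x)\le G_I(x)\le\theta_Ix_a$ and $\theta_I+\theta/D\le\theta_J\le2\theta$. The slack of the constraint of $J$ is therefore

$$\theta_Jx_{a(J)}-G_J(x)\ge\Big(\frac\theta D-\frac{2\theta}{4D}\Big)x_a=\frac{\theta x_a}{2D}. \tag{6.2}$$

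For any $h$, tiling $[a,a(J)]$ gives $|h_{a(J)}|\le|h_a|+\sqrt{2D}\,|h|_I$. Moreover $G_J(x+h)\le G_J(x)+|h|_I$. Since $2\theta\sqrt{2D}\le1$, passing from $x$ to $x+h$ reduces the slack by at most

$$|h_a|+2|h|_I\le3\left(h_a^2+|h|_I^2\right)^{1/2}.$$

Set

$$q(h)=\frac{6D}{\theta x_a}\left(h_a^2+|h|_I^2\right)^{1/2},\qquad\lambda(z)=\frac{6D}\theta\sqrt{4D+5}\;\frac{z_a}{x_a}.$$

By (6.2), $q(h)\le1$ implies that $x+h$ satisfies the constraint of every such $J$. For $z\in C$ we have $|z|_I\le G_I(z)/\sqrt\eta\le2\sqrt{D+1}\,z_a$, so $q(z)\le\lambda(z)$. ■

**Proof of Theorem 1.1(i):** Let $\mathcal A$ be the set of nodes all of whose proper ancestors are steep. Apart from the root, each of them is a child of a steep node. By Lemma 6.1, $|\mathcal A|=O(D^2\ln(1/\tau))$. Every node outside $\mathcal A$ has a flat proper ancestor, and the highest such ancestor belongs to $\mathcal A$.

Apply Lemma 6.2 to every node of $\mathcal A$, and Lemma 6.3 to every flat node of $\mathcal A$. Cover the last constraint of (4.1) at cost $1$ by

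$$\lambda(z)=\frac{z_N-\tau z_0}{x_N-\tau x_0},\qquad q=|\lambda| .$$

The resulting pairs $(q_i,\lambda_i)$ cover all constraints. Define $Q$ and $y$ by

$$h^TQh=\sum_iq_i(h)^2,\qquad y^Tz=\sum_i\lambda_i(z).$$

If $h^TQh\le1$, then every $q_i(h)\le1$, so $x+h\in C$. Since $C$ contains no line, $Q$ is positive definite. For $z\in C$ we have $\|z\|_Q\le\sum_iq_i(z)\le y^Tz$. Thus $(x,y,Q)$ is valid.

Each cost is $O(D^{7/2})$, and $\ln(1/\tau)=O(D/\delta)$. Hence

$$x^Ty=O\big(D^{11/2}\ln(1/\tau)\big)=O\big(\delta^{-1}\ln^{13/2}n\big).$$

Finally, let $z\notin\operatorname{int}C$. Some constraint of (4.1), written as $\psi\le0$ with $\psi$ convex and positively homogeneous, has $\psi(z)\ge0$. Let $-a$ be a subgradient of $\psi$ at $z$. Then $a^Tz=-\psi(z)\le0$, and $a^Tz'\ge-\psi(z')$ for all $z'$. So $a\in C^*$, and $a\neq0$ because $\psi(1,\dots,1)<0$. This completes the rule and the proof of Theorem 1.1. ■

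## VII. Concluding Remarks

**Iteration counts.** Theorem 1.1(iii) concerns the position of centers. It is not a lower bound on the running time of every algorithm that uses a barrier. It does have a consequence for short steps. Nesterov and Todd [14] show that the primal–dual central path of a $\nu$-logarithmically homogeneous self-concordant barrier has Riemannian length $\sqrt\nu\ln2$ per halving of the gap, and is geodesic up to a factor $\sqrt2$. By Remark 5.1 with $\delta=1/2$, short-step primal–dual path following on our cone takes $\Omega(\sqrt n)$ steps per halving, whichever such barrier is used. Theorem 3.1 needs only polylogarithmically many projections and diagonalizations per halving.

**Constants.** We have not tried to minimize the exponent $13/2$ or the absolute constants. The separation is asymptotic, and we make no claim of practical efficiency.

**Bounded ratio.** The ratio in Theorem 1.1 grows with $n$, although slowly. We leave open whether there are cones of bounded centering ratio on which the best asymmetry guaranteed by a barrier is unbounded.

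**Calls of the rule.** The number of projections in Theorem 3.1 is linear in $\vartheta$ per halving, as in Karmarkar's method, but the number of calls of the rule is quadratic. We do not know whether linearly many calls suffice.
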